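# Ego-Splitting at the Limit: from Sparse to Nearly Complete Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ego-splitting finds overlapping clusters by partitioning first the ego-nets and then a graph of *personas*. Epasto, Lattanzi and Paes Leme proved that, for $k$ random clusters of expected size $nq$ and edge density $p$, it achieves expected Jaccard similarity at least $1-nk\exp(-\Omega(np^2q))-O(n^3k^2p^2q^6)$. The last term confines the guarantee to very sparse graphs.

We remove this term by changing the local partitioning rule. Let $\theta$ be the probability that two nodes are not adjacent. Under a mild bound on triple overlaps, ego-splitting recovers *all* clusters exactly once $np^2q\theta^2\ge K\log n$, even if the graph is nearly complete. For sparse clusters we prove a matching lower bound against every local rule, which gives a sharp threshold for the number of clusters. We also implement the rule in polynomial time on a range much larger than the original one.

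## KEYWORDS

Overlapping clustering; ego-nets; random intersection graphs; exact recovery.

## 1 INTRODUCTION

A node of a social network usually belongs to many communities, while most clustering algorithms return a partition. The ego-splitting framework of Epasto, Lattanzi and Paes Leme [7] bridges this gap. Each node partitions its neighborhood and is replaced by one persona per part. A partition of the personas then gives overlapping clusters of the nodes.

The main theorem of [7] analyzes the framework on a union of random clusters, with connected components in both phases. This choice is fragile. If the three edges of a triangle come from three different clusters, then no corner separates the other two, and the clusters are merged. As the number of clusters grows, almost all triangles are of this kind. It is natural to ask how many clusters the framework can handle with a better local algorithm.

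Our local algorithm looks for sets whose members have slightly fewer non-neighbors in the set than the overall density predicts. We show that these sets are exactly the intersections of the ego-net with the clusters of the ego. Two adjacent nodes can then agree, without communicating, on one cluster for their edge. The global phase remains connected components.

**Our Contribution.** We prove three results in the model of [7].

- We remove the polynomial error term from the main theorem of [7], and recover every cluster rather than most of them (Theorem 5.1). The local rule uses exhaustive search.
- For sparse clusters, no local rule can weaken our condition by more than a constant factor. When $np^2q$ is polynomially large, no algorithm of any kind can handle more than about twice as many clusters (Theorem 5.2).
- The search can be done in polynomial time up to the log-density threshold (Theorem 5.3).

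In the main example of [7] there are $n$ clusters of size $n^a$, and reconstruction is stated for $a<1/6$. We obtain exact recovery for $a\le 4/7$, which is optimal, and in polynomial time for $a<3/7$.

## 2 RELATED WORK

The closest work is [7], which proposes the analysis of stronger partitioning algorithms as a future direction. We know of no later improvement of its guarantee.

For $p=1$ the model is the random intersection graph. Behrisch and Taraz [2] gave an efficient clique covering algorithm for sparse instances. Nikoletseas et al. [12] studied identifiability with $n^\alpha$ clusters, $\alpha<1$. Göbel et al. [8] extended identifiability to $n^{2-\Omega(1)}$ cliques of polynomial size, under a restriction on the density. They also gave robust polynomial-time algorithms for cliques of size $\gg\sqrt{n\log n}$ at densities bounded away from one. Those algorithms are incomparable with Theorem 5.3. Bresler et al. [4] and Gong et al. [9] found recovery thresholds for clusters of a fixed constant size. Theorem 5.1 differs from these results in allowing growing clusters of vanishing density, polynomially many clusters through each pair of nodes, and overall density tending to one.

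Several of our tools have earlier sources. Our cohesive sets are a centered version of the clusters with an inside/outside degree gap of Mishra et al. [11] and Arora et al. [1]. The latter also search inside ego-nets, in time quasi-polynomial in the number of memberships for clusters of constant density. Controlling a martingale through typical rather than worst-case increments is in the spirit of Kim and Vu [10]. Our efficient search adapts the caterpillars of Bhaskara et al. [3], who introduced the log-density threshold for dense subgraphs. Related thresholds for many *disjoint* communities are due to Chin et al. [6] and Carpentier et al. [5].

## 3 THE RECONSTRUCTION PROBLEM

The model $\mathcal P(n,k,q,p)$ has node set $V=[n]$ and clusters $\mathcal S=\{C_1,\dots,C_k\}$. Each node joins each cluster with probability $q$. Each pair inside $C_j$ is placed in an edge set $E_j$ with probability $p$. All choices are independent, and we observe $G=(V,\bigcup_jE_j)$.

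An algorithm outputs a family $\mathcal S'$ of subsets of $V$. Its Jaccard similarity is $J(\mathcal S,\mathcal S')=|\mathcal S\cap\mathcal S'|/|\mathcal S\cup\mathcal S'|$. *Exact recovery* means $\mathcal S'=\mathcal S$.

Theorem 5.1 of [7] assumes $kq\ge1$ and $p\ge c'\log(npq/2)/(npq/2)$, and gives
$$\mathbb E[J(\mathcal S,\mathcal S')]\ge1-nk\exp(-\Omega(np^2q))-O(n^3k^2p^2q^6).\tag{1}$$

## 4 EGO-SPLITTING WITH COHESIVE SETS

### 4.1 Notation

Logarithms are natural. We write $N_u$ for the neighborhood of $u$, $G[N_u]$ for its ego-net, and $M_u=\{j:u\in C_j\}$ for its memberships. The *trace* of $C_j$ at $u$ is $Z_{uj}=C_j\cap N_u$. Set
$$s=nq,\qquad \mu=kq^2,\qquad \theta=(1-pq^2)^k,\qquad t=s(1-\theta+p\theta).$$
Here $t$ is the typical size of $Z_{uj}$ when $u\in C_j$. Note that $sp\le t\le s$.

Let $Y(v,B)$ be the number of nodes of $B\setminus\{v\}$ not adjacent to $v$. The *score* of $v$ on $B$ is
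$$\sigma(v,B)=|B\setminus\{v\}|-Y(v,B)/\theta .$$
It is additive over disjoint sets $B$.

### 4.2 The Algorithm

In the framework of [7], a local rule partitions each $N_u$, and $u$ receives one persona per part. An edge $uv$ becomes an edge between the persona of $u$ whose part contains $v$ and the persona of $v$ whose part contains $u$. Our global algorithm is always connected components: for each component of the persona graph, we output the set of nodes that have a persona in it.

A *local rule* sees the labeled graph $G[N_u]$. It may also use the name $u$, the model parameters, and public randomness independent of the model.

Call $T\subseteq N_u$ *cohesive* if
$$\big||T|-t\big|\le \frac{sp\theta}{100},\qquad \sigma(v,T)\ge0.9pt\ \text{ for } v\in T,\qquad \sigma(v,T)\le0.1pt\ \text{ for } v\in N_u\setminus T.$$
Our rule uses independent public numbers $\xi_{uv}=\xi_{vu}$, uniform in $(0,1]$. At node $u$ it works as follows.

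- *Step 1:* List the cohesive subsets of $N_u$.
- *Step 2:* For each $v\in N_u$, sort the cohesive sets $T\ni v$ lexicographically by the key $T\cap N_v$. If there are $c\ge1$ of them, assign $v$ to the one in position $\lceil c\,\xi_{uv}\rceil$.
- *Step 3:* Nodes assigned to the same set form a part. Unassigned nodes are singletons.

## 5 RECONSTRUCTION GUARANTEES

Throughout, $\delta\in(0,1)$ is fixed and $n$ is sufficiently large. The following is our main theorem.

**Theorem 5.1.** *There is $K=K(\delta)$ with the following property. Suppose that*
$$kq\ge1,\qquad kq^3\le n^{-\delta},\tag{2}$$
*and*
$$np^2q\,\theta^2\ge K\log n.\tag{3}$$
*Then ego-splitting with cohesive sets satisfies $\mathbb E[J(\mathcal S,\mathcal S')]\ge\mathbb P[\mathcal S'=\mathcal S]\ge1-n^{-2}$.*

The bound on $kq^3$ says that three given nodes rarely share a cluster. It is automatic when $q\le n^{-1/3-\delta}$, because (3) gives $kpq^2\le\log n$ and $1/p\le\sqrt{nq}$.

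The bound (1) is nontrivial only if $np^2q=\Omega(\log n)$ and $n\mu^2(sp)^2=O(1)$. In that case $\mu\le n^{-1/2}$ and $\theta\to1$. So, up to the constant $K$, Theorem 5.1 covers the whole range of (1). Its error is also smaller, since $n^3k^2p^2q^6\ge1/n$ there.

**Theorem 5.2.** *Suppose that $np^2q\ge\log n$ and $k\le n^3$.*

*(a) Let $q\le n^{-1/3-\delta}$ and $p\le(\log n)^{-3}$. There is $c_0=c_0(\delta)>0$ such that, if $np^2q\theta^2\le c_0\log n$, then every local rule followed by connected components has $\mathbb P[\mathcal S'=\mathcal S]\to0$.*

*(b) Let $q\le n^{-\delta}$. If $np^2q\theta\to0$, then every algorithm has $\mathbb E[J(\mathcal S,\mathcal S')]\to0$.*

For $p,q$ as in (a), with $kq\ge 1$ and $np^2q/\log n\to\infty$, the two theorems give the sharp threshold
$$k_0=\frac{\log(np^2q/\log n)}{2pq^2}.$$
For fixed $\gamma>0$, our rule succeeds when $k\le(1-\gamma)k_0$, and every local rule fails when $k\ge(1+\gamma)k_0$. If $np^2q\ge n^{\Omega(1)}$, part (b) rules out all algorithms at $k\ge(2+\gamma)k_0$, with no upper bound on $p$.

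**Theorem 5.3.** *There is $K=K(\delta)$ with the following property. Suppose that $kq\ge1$, $kq^2\le n^{-\delta}$, $b:=np^2q/\log n\ge K$, and*
$$\log\frac1p\cdot\log(1+k^2q^3)\le(1-\delta)\log b\cdot\log\frac1{kq^2}.\tag{4}$$
*Then the conclusion of Theorem 5.1 holds for an implementation running in time $n^{O_\delta(1)}$.*

This also covers the range of (1), up to the constant $K$, because $k^2q^3\le1$ there. Suppose that $s$ is a fixed power of $n$, that $p=s^{-\alpha}$ with $\alpha<1/2$, and that $kpq^2=n^{-\beta}$. Then, given $kq\ge1$, the hypotheses hold for some $\delta$ whenever $\alpha<\beta$. This is the log-density condition of [3].

*Example 5.4.* Let $k=n$, $q=n^{a-1}$ and $p=n^{-a/4}$, which [7] treats for $0<a<1/6$. Here $kpq^2=n^{7a/4-1}$. Theorem 5.1 gives exact recovery for $0<a\le4/7$, and Theorem 5.2(b) excludes every algorithm for $4/7<a<1$. Theorem 5.3 applies for $a<3/7$.

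*Example 5.5.* Let $p$ be constant and $q=c\log n/n$ with $c$ large. The bound (1) tends to one only for $k=o(n^{3/2}/\log^3n)$. Theorem 5.1 allows $k=\Theta(n^2/\log^2n)$. Theorem 5.3 allows $k=n^{2-\gamma}$ for any fixed $\gamma\in(0,1]$, with $c$ depending on $p$ and $\gamma$.

### 5.1 Proof of Main Theorem

For a sum $X$ of independent $[0,1]$ variables with mean $m$, we use the Chernoff bounds
$$\mathbb P[|X-m|\ge x]\le2e^{-x^2/(2m+x)},\qquad \mathbb P[X\ge x]\le2^{-x}\ \text{ for } x\ge6m.$$
Fix $\varepsilon\in(0,10^{-3}]$, put $\eta=10^{-5}\varepsilon\delta$, and take $K$ large in terms of $\varepsilon$ and $\delta$. "With high probability" means with probability $1-O(n^{-3})$. Conditions (2) and (3) imply
$$q\le n^{-\delta/2},\qquad\theta\ge n^{-1/2},\qquad k\le n^2,\qquad p\theta t\ge sp^2\theta\ge K\log n.$$

Let $\kappa=6\mu+20\log n$, so that $q\kappa\le n^{-\delta/3}$. A set of nodes is *regular* if its nodes and its pairs of distinct nodes satisfy
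$$\big||M_v|-kq\big|\le40\big(\sqrt{kq\log n}+\log n\big),\qquad |M_v\cap M_w|\le\kappa.$$
By the Chernoff bounds, $V$ is regular with probability at least $1-n^{-10}$. If $v$ is regular and $m=|M_v|+O(\kappa)$, then
$$qm=\mu+o(1),\qquad (1-pq)^m=(1+o(p))\theta.\tag{5}$$
The first estimate follows from (2). For the second, the logarithm of $(1-pq)^m/\theta$ is $-p(qm-\mu)+O(mp^2q^2+kp^2q^4)=o(p)$. These facts about regularity use only (2).

Call a cluster $j$ *heavy* for $B$ if $|B\cap C_j|\ge\eta t$, and *light* otherwise. Define
$$W(v,B)=\sum_{j\in M_v\text{ heavy for }B}|B\cap C_j|.$$
The key lemma says that only heavy clusters affect the score, although the light ones may supply almost all the edges.

**Lemma 5.6.** *Fix a set $B$ with $|B|\le2t$, regular memberships for its nodes, and $v\notin B$. With probability at least $1-n^{-30}$ over $M_v$ and the edges at $v$,*
$$-\varepsilon pt\le\sigma(v,B)\le(1+\varepsilon)pW(v,B)+\varepsilon pt,\tag{6}$$
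*and $\sigma(v,B)\ge(1-\varepsilon)p|B|-\varepsilon pt$ if some heavy cluster contains $B\cup\{v\}$.*

*Proof.* **Heavy clusters.** Counting pairs in $B$ shows that at most $8\kappa/\eta^2$ clusters are heavy. Expose the memberships of $v$ in them. Let $h$ be the number of nodes of $B$ that they join to $v$. This is a sum of independent indicators with mean $\bar h\le pW(v,B)$. If a heavy cluster contains $B\cup\{v\}$, then $\bar h\ge p|B|$. Except with probability $2e^{-\varepsilon^2pt/6}$,
$$|h-\bar h|\le\varepsilon\bar h+\varepsilon pt/2.$$

Condition on these edges. Let $B'$ consist of the other $|B|-h$ nodes, and put $Y=Y(v,B')$. Then $\sigma(v,B)=h+|B'|-Y/\theta$. By (5), each $w\in B'$ remains nonadjacent to $v$ with probability $\theta_w=(1+o(p))\theta$. It therefore suffices to prove
$$\Big|Y-\sum_{w\in B'}\theta_w\Big|\le\varepsilon p\theta t/4.\tag{7}$$

Number the light clusters $1,2,\dots$ and expose them in order, each with its edges at $v$. Let $\omega_w(j)$ be the conditional probability, after step $j$, that $w$ ends up nonadjacent to $v$. It is zero if $w$ has already been joined to $v$. Otherwise it is $(1-pq)^m$, where $m$ counts the unexposed clusters of $w$. Put $\omega_w^*=\max_j\omega_w(j)$. The maximal inequality for nonnegative martingales gives
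$$\mathbb E\,\omega_w^*\le\theta_w(1+\log(1/\theta_w))\le2\theta\log n.$$

**Rough bounds.** Let $r=\lceil40\log n\rceil$. Take $F\subseteq B'$ with $|F|\le r$, and for each $w\in F$ a fixed set $I_w\subseteq M_w$ of light clusters. Let $A_w$ be the event that no cluster of $I_w$ joins $w$ to $v$. Put $c_j=|\{w\in F:j\in I_w\}|$. For $c\le r$,
$$1-q+q(1-p)^c\le(1-pq)^c+q\tbinom c2\le(1-pq)^c\Big(1+2q\tbinom c2\Big).$$
Since $\sum_j\binom{c_j}2\le\kappa r^2/2$, we get
$$\mathbb P\Big[\bigcap_{w\in F}A_w\Big]=\prod_j\big(1-q+q(1-p)^{c_j}\big)\le e^{q\kappa r^2}\prod_{w\in F}\mathbb P[A_w]\le2\prod_{w\in F}\mathbb P[A_w].$$

Let $Q_w$ denote either $\omega_w^*$ or $\omega_w(j)$ for a fixed $j$. Every nonempty event $\{Q_w>y\}$ with $y\ge0$ has the form $A_w$. Integrating over the thresholds gives $\mathbb E\prod_FQ_w\le2\prod_F\mathbb EQ_w$.

Now consider a sum of such variables over a fixed set of nodes, with mean $m$. Expand its $r$-th power and drop repeated factors, using $Q_w\le1$. Each position either repeats an earlier index or brings a new one, so $\mathbb E(\sum Q_w)^r\le2(m+r)^r$. Hence $\sum Q_w\le e(m+r)$ except with probability $2e^{-r}$. As $r\le\eta\theta t$, with probability $1-O(n^{-38})$ we have
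$$\sum_{w\in B'}\omega_w^*\le12\,\theta t\log n,\qquad\sum_{w\in B'\cap C_j}\omega_w(j-1)\le9\eta\theta t\quad\text{for every light } j.\tag{8}$$

**Concentration.** Let $\lambda=\pm400\log n/(\varepsilon p\theta t)$, so that $|\lambda|\le1/2$. Define $\Pi_j=\prod_{w\in B'}(1+\lambda\omega_w(j))$. Its final value is $(1+\lambda)^Y$.

Let $x$ indicate that $v\in C_j$. Given the past and $x$, the variables $\omega_w(j)$ for $w\in B'\cap C_j$ are independent, with means $\omega_w(j-1)(1-px)/(1-pq)$. Therefore
$$D_j:=\mathbb E\Big[\frac{\Pi_j}{\Pi_{j-1}}\,\Big|\,\text{past}\Big]=\mathbb E_x\prod_{w\in B'\cap C_j}\big(1+(q-x)\beta_{jw}\big),$$
where
$$\beta_{jw}=\frac{\lambda p\,\omega_w(j-1)}{(1-pq)(1+\lambda\omega_w(j-1))},\qquad|\beta_{jw}|\le3|\lambda|p\,\omega_w(j-1).$$
Expand the product. The linear term has mean zero, and $\mathbb E|q-x|^i\le q$ for $i\ge2$. Thus, with sums over $B'\cap C_j$,
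$$D_j\le1+q\exp\Big(\sum_w|\beta_{jw}|\Big)\sum_{w<w'}|\beta_{jw}\beta_{jw'}|.$$
On (8), the exponential is at most $n^{10800\eta/\varepsilon}\le n^{\delta/6}$. Each pair $w,w'$ occurs for at most $\kappa$ indices $j$. So, on (8),
$$\sum_j\log D_j\le q\,n^{\delta/6}\kappa\Big(3|\lambda|p\sum_w\omega_w^*\Big)^2=O(n^{-\delta/6}\log^4n)=o(1).$$

The process $\Pi_j/(\Pi_0D_1\cdots D_j)$ is a positive martingale of mean one. Its final value exceeds $n^{40}$ with probability at most $n^{-40}$. Outside this event, and on (8),
$$Y\log(1+\lambda)\le\sum_w\log(1+\lambda\theta_w)+41\log n.$$
The function $\log(1+\lambda y)-y\log(1+\lambda)$ vanishes at $0$ and $1$, and its second derivative on $[0,1]$ is at least $-4\lambda^2$. It is therefore at most $2\lambda^2y(1-y)$. Also $\theta_w(1-\theta_w)\le2\theta t/s$. Hence
$$\Big(Y-\sum_w\theta_w\Big)\log(1+\lambda)\le\frac{8\lambda^2\theta t^2}{s}+41\log n\le42\log n,$$
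where the last step uses $sp^2\theta\ge K\log n$. Taking both signs of $\lambda$ and using $|\log(1+\lambda)|\ge|\lambda|/2$ gives (7). □

Cohesive sets depend on the graph, so we need a statement about all sets at once. Call $v$ *exceptional* for $B$ if
$$\sigma(v,B)\notin\big[-2\varepsilon pt,\ (1+\varepsilon)pW(v,B)+2\varepsilon pt\big].$$
Here $v$ may belong to $B$.

**Lemma 5.7.** *With high probability, every $B\subseteq V$ with $|B|\le2t$ has at most $|B|/10$ exceptional nodes.*

*Proof.* Split $B\setminus\{v\}$ into $B_{<v}$ and $B_{>v}$ by label. We have $W(v,B_{<v})+W(v,B_{>v})\le W(v,B)$. So an exceptional node violates (6) for one of the two parts.

Fix $B$ and expose the nodes in increasing order, each with its memberships and its edges to earlier nodes. Consider the event that $B_{<v}$ is regular and $v$ violates (6) for it. This event is determined at step $v$ and has conditional probability at most $n^{-30}$. It therefore occurs at $i$ prescribed nodes with probability at most $n^{-30i}$.

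Take $i=\lfloor|B|/20\rfloor+1$. For a given $i$, there are at most $n^{20i}$ sets $B$ and $n^i$ choices of nodes. The union bound is $\sum_{i\ge1}n^{-9i}$. The same argument applies in decreasing order, and $V$ is regular with high probability. □

**Lemma 5.8.** *With high probability, the following hold for all $u\ne v$ and $i\ne j$.*

1. *$|Z_{uj}|$ is within $\varepsilon sp\theta$ of $t$ if $u\in C_j$, and of $t-sp\theta$ otherwise.*
2. *$|Z_{ui}\cap Z_{uj}|\le\eta^2t/100$.*
3. *If $v\notin C_j$, then $\sigma(v,Z_{uj})\le\varepsilon pt$. If $v\in C_j$ and $|Z_{uj}|\ge t/2$, then $\sigma(v,Z_{uj})\ge p|Z_{uj}|-3\varepsilon pt$.*

*Proof.* Condition on a regular $M_u$. The sizes in the first two items are then binomial.

By (5), $|Z_{uj}|$ has mean $s(1-\theta+p\theta\mathbf 1[u\in C_j])+o(sp\theta)$. Item 1 thus fails with probability at most $2\exp(-\varepsilon^2sp^2\theta^2/20)$, which is small by (3).

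The intersection in item 2 has mean at most $nq^2(1-\theta+3p\theta)\le3qt=o(t)$. That item fails with probability at most $2^{-\eta^2t/100}$.

For item 3, apply Lemma 5.6 to $B=Z_{uj}\setminus\{v\}$. This set and its memberships are determined without exposing $v$. By item 1 it has size at most $2t$, and by item 2 no cluster other than $j$ is heavy for it. A union bound, using $k\le n^2$, completes the proof. □

**Lemma 5.9.** *On the events of Lemmas 5.7 and 5.8, the cohesive subsets of each $N_u$ are exactly the traces $Z_{uj}$ with $j\in M_u$. These traces are distinct.*

*Proof.* Lemma 5.8 shows directly that these traces are cohesive and distinct.

For the converse, first consider any $B\subseteq N_u$ with $|B|\le2t$. Fewer than $3/\eta$ clusters are heavy for it. Otherwise, by item 2, some $\lceil3/\eta\rceil$ of them would cover at least $3t-8t/100$ nodes of $B$. The pairwise intersections of the heavy traces therefore have total size at most $t/20$. It follows that at most $t/20$ nodes of $B$ lie in two heavy clusters, and that
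$$W(v,B)\le|B|+t/20\quad\text{for every } v.\tag{9}$$

Let $T$ be cohesive, so $0.99t\le|T|\le1.01t$. Some $v\in T$ is not exceptional for $T$ and lies in at most one heavy cluster. Since $\sigma(v,T)\ge0.9pt$, some trace $Z=Z_{uj}$ has $|T\cap Z|\ge0.89t$. Thus $A=T\setminus Z$ and $A'=Z\setminus T$ each have at most $0.12t$ nodes.

If a node $v$ is exceptional for neither $A$ nor $A'$, then (9) gives
$$|\sigma(v,T)-\sigma(v,Z)|=|\sigma(v,A)-\sigma(v,A')|\le0.2pt.$$
For $v\in A$, however, we have $\sigma(v,T)\ge0.9pt$ and $\sigma(v,Z)\le\varepsilon pt$. For $v\in A'$ we have $\sigma(v,T)\le0.1pt$ and $\sigma(v,Z)\ge0.88pt$. So every node of $A\cup A'$ is exceptional for $A$ or $A'$. Lemma 5.7 gives $|A|+|A'|\le(|A|+|A'|)/10$, and hence $T=Z$.

Finally, the size condition on $T$ and item 1 force $j\in M_u$. □

It remains to show that the endpoints of each edge make the same choice, and that each cluster keeps enough edges.

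*Proof of Theorem 5.1.* By Lemma 5.9, the sets that $u$ sorts for a neighbor $v$ correspond to the indices $j\in M_u\cap M_v$. Their keys are $C_j\cap N_u\cap N_v$, which is symmetric in $u$ and $v$.

These keys are distinct with high probability. Indeed, for distinct $i,j\in M_u\cap M_v$, each other node independently has probability $q(1-q)p^2$ of lying in $C_i\setminus C_j$ and being joined to both $u$ and $v$ in $E_i$. No such node exists with probability at most $e^{-sp^2/2}$.

For the analysis, assign each edge $uv$ to a cluster of $M_u\cap M_v$ by using $\xi_{uv}$ and the order of these keys, with ties broken by index. Let $G_j^*$ be the graph on $C_j$ of the edges assigned to $j$. With high probability both endpoints of every edge follow this assignment. If in addition every $G_j^*$ is connected and has at least two nodes, then these graphs are the components of the persona graph, and $\mathcal S'=\mathcal S$.

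Given the memberships and $G$, the assignments are independent and uniform. So, given only the memberships, the pairs $v,w\in C_j$ are edges of $G_j^*$ independently, with probabilities
$$\frac{1-(1-p)^c}{c}\ge\frac p{1+pc},\qquad c=|M_v\cap M_w|.$$
Call such a pair *good* if $c-1\le100(1+\mu)$. Since $1+p\mu\le1/\theta$, a good pair is an edge with probability at least $p\theta/102$.

Given a regular $M_v\ni j$, Markov's inequality and (5) show that each other node independently has probability at most $q/100$ of lying in $C_j$ without forming a good pair with $v$. So, with high probability, every cluster has at least $0.9s$ nodes, and each of its nodes is in at most $s/10$ pairs that are not good.

A cut of $C_j$ whose smaller side has $x$ nodes then contains at least $xs/3$ good pairs. Hence $G_j^*$ is disconnected with probability at most
$$\sum_{x\ge1}n^xe^{-xsp\theta/306}\le n^{-10}.$$
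The total failure probability is $O(n^{-3})$, which is at most $n^{-2}$. □

### 5.2 Proof of the Lower Bounds

We start with the bound for arbitrary algorithms, which is a list version of Fano's argument.

*Proof of Theorem 5.2(b).* The hypotheses give $\theta\to0$, so $p\mu\ge1$. Fix $j$ and reveal the node sets of all other clusters. Let $I$ be the conditional mutual information between $C_j$ and $G$. The edges are independent given all memberships. So $I$ is at most the sum, over pairs of nodes, of the information that the edge indicator carries about whether the pair lies in $C_j$.

Suppose a pair lies in $c$ other clusters, and put $\tau=(1-p)^c$. If $c\ge1$, bounding relative entropy by $\chi^2$ shows that its contribution is at most
$$q^2p^2\tau/(1-\tau)\le q^2p\tau(p+1/c).$$
If $c=0$, the contribution is at most the entropy of the edge, which is $O(pq^2\log n)$. In both cases it is $O(q^2\log n)\,p\tau\,(p+1/(c+1))$.

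Here $c\sim\mathrm{Bin}(k-1,q^2)$, so $\mathbb E\tau\le2\theta$. Also $\mathbb E[\tau/(c+1)]\le4p\theta$. This is immediate for $p\ge1/2$. For $p<1/2$ it follows from the binomial estimate $\mathbb E[\tau/(c+1)]\le\theta/(\mu(1-p))$. Therefore $I=O(s^2p^2\theta\log n)$.

An output with more than $n^4$ sets has $J\le1/n$, so we may assume $|\mathcal S'|\le n^4$. Consider the event that $C_j\in\mathcal S'$ and $|C_j|\ge s/2$. If $C_j$ were independent of the observations, its probability would be at most $n^4q^{s/2}=e^{-\Omega(s\log n)}$. By data processing, its actual probability is at most
$$\frac{I+\log2}{\Omega(s\log n)}=O(sp^2\theta)+o(1)=o(1).$$
Since $\mathbb P[|C_j|<s/2]=o(1)$, we get $\mathbb E|\mathcal S\cap\mathcal S'|=o(k)$.

Finally, a given cluster equals another with probability at most $o(1)+kq^{s/2}=o(1)$. So $|\mathcal S|\ge k/2$ with probability $1-o(1)$, and $\mathbb E[J]\to0$. □

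The obstacle for local rules is different: a node cannot tell which of the clusters in its ego-net contain the node itself.

*Proof of Theorem 5.2(a).* Let $r=1+66/\delta$ and $c_0=1/(40r^2)$. Then $\theta\le1/2$. By part (b) we may assume $\theta\ge n^{-2}$. Thus $1/2\le p\mu\le2\log n$. Together with $1/p\le\sqrt s$, this gives (2), so the facts about regularity are available.

Fix $u$. For $v\ne u$, let $O_v=M_v$ if $v\in N_u$, and $O_v=\bot$ otherwise. The ego-net can be generated from $O=(O_v)_v$ with randomness independent of $(M_u,O)$.

Fix $j$ and condition on $M'=M_u\setminus\{j\}$. Except with probability $O(n^{-10})$, the estimates (5) hold for $m=|M'|$. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws with $j\in M_u$ and $j\notin M_u$. Under both, the $O_v$ are independent. The likelihood ratio of one coordinate is
$$1-pq\ \text{ at }\bot,\qquad1\ \text{ at }M\not\ni j,\qquad1+\frac{p\tau}{1-\tau}\ \text{ at }M\ni j,\quad\text{where }\tau=(1-p)^{|M\cap M'|}.$$
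With probability at least $1-n^{-10}$, every $v\neq u$ has $|M_v\cap M'|\ge\mu-O(\sqrt{\mu\log n})$. Since $p\sqrt{\mu\log n}\le\sqrt{2p}\log n\to0$, we then have $\tau\le3\theta/2$. So all the ratios are at most $1+6p\theta$.

Let $\Lambda_v$ be the ratio truncated at $1+6p\theta$, and let $\Lambda=\prod_v\Lambda_v$. Then $\mathbb E_0\Lambda_v\le1$, $\Lambda_v=1+o(1)$, and
$$\sum_v\mathbb E_0(\Lambda_v-1)^2\le2\theta sp^2q+36sp^2\theta^2\le o(1)+36c_0\log n.$$
For the first term we used $\theta p\sqrt s\le\sqrt{\log n}$ and $q\sqrt s\le n^{-3\delta/2}$. The inequality $x^r\le1+r(x-1)+r^2(x-1)^2$ holds near $x=1$, so $\mathbb E_0\Lambda^r\le n$. Splitting at $\Lambda=n^{\delta/6}$, every event $\mathcal E$ determined by $O$ and independent randomness satisfies
$$\mathbb P_1[\mathcal E]\le n^{-10}+\mathbb E_0[\Lambda\mathbf 1_{\mathcal E}]\le n^{\delta/6}\,\mathbb P_0[\mathcal E]+2n^{-10}.\tag{10}$$

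Take the lexicographically first pair $v,w$ that $u$ puts in a common part, and set $\Gamma_u=M_v\cap M_w$. If there is no such pair, or if this set has more than $\kappa$ elements, set $\Gamma_u=\emptyset$. Apply (10) to the event $j\in\Gamma_u$, average over $M'$, and sum over $j$. This gives
$$\mathbb P[\Gamma_u\cap M_u\ne\emptyset]\le\frac q{1-q}\,n^{\delta/6}\kappa+O(kn^{-10})=o(1).$$
So, with probability $1-o(1)$, fewer than $n/5$ nodes have $\Gamma_u\cap M_u\ne\emptyset$.

With probability $1-o(1)$, $V$ is also regular and all clusters have at least three nodes. Suppose in addition that $\mathcal S'=\mathcal S$. Every edge must then have an endpoint $u$ with a non-singleton part, since otherwise that edge is output as a cluster of size two. The pair $v,w$ chosen for this $u$ lies with $u$ in an output set, so $\Gamma_u\cap M_u\ne\emptyset$. Such nodes therefore form a vertex cover.

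But the pairs $\{2i-1,2i\}$ are edges independently, with probability $1-\theta\ge1/2$. So with probability $1-o(1)$ every vertex cover has at least $n/5$ nodes. Hence $\mathbb P[\mathcal S'=\mathcal S]\to0$. □

### 5.3 Finding Cohesive Sets in Polynomial Time

Cohesiveness is easy to test. By Lemma 5.9, it suffices to produce a polynomial-size list that contains every $Z_{uj}$ with $j\in M_u$. As in [3], we guess a constant number of nodes of the target and alternate between taking neighborhoods and intersecting them.

*Proof of Theorem 5.3.* **Parameters.** Here $\theta\to1$ and $t=(1+o(1))sp$, so Section 5.1 applies for large $K$. Set
$$\zeta=\delta/4,\quad L=\lceil80/\delta^2\rceil,\quad R=\lceil12/\delta\rceil,\quad\gamma=2^{-L-4},\quad\varepsilon=\gamma/10,$$
$$\nu=2\mu+500q\log n,\qquad g=R+\nu^2/q,\qquad\varphi=\frac{\log g}{(1-\zeta)\log(1/\nu)}.$$
With high probability, $q|M_v|\le\nu$ and $|M_v\cap M_w|\le R$ for all $v\ne w$. The first bound follows from regularity, and the second fails with probability at most $n^2\mu^R$.

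Since $q\le\mu\le n^{-\delta}$, we have $\log(1/\nu)=(1-o(1))\log(1/\mu)$. Also $\log g\le\log(1+k^2q^3)+O_\delta(1)$ and $k^2q^3\le n$. For large $K$, the quantity $O_\delta(1)\log(1/p)$ is at most $(\delta/4)\log b\log(1/\mu)$. So (4) gives
$$\varphi=O_\delta(1),\qquad p^\varphi\ge b^{-(1-\zeta)}.\tag{11}$$

Put $h_i=\lfloor i\varphi\rfloor-\lfloor(i-1)\varphi\rfloor$. Let $n_1=\lfloor n/(4L)\rfloor$ and $n_i=\lfloor n/\log n\rfloor$ for $i\ge2$. Define
$$X_0=p,\qquad X_i=X_{i-1}\,n_i\,q\,p^{2+h_i}/4.$$
By (11), for $i\ge1$,
$$\frac{X_i}p\ge\frac{\log n}{4L}\Big(\frac{b^\zeta}5\Big)^i\ge100\,b^{\zeta i/2}\log n.$$
Let $\ell\ge1$ be the first index with $X_\ell\ge1$, and let $H=h_1+\dots+h_\ell$. Then
$$\ell\le1+\frac{2\log(1/p)}{\zeta\log b}\le1+\frac{\log n}{\zeta\log K},\qquad H\le\varphi+\frac2\zeta=O_\delta(1).\tag{12}$$
If $X_\ell>200\log n$, decrease $n_\ell$ until $100\log n\le X_\ell\le200\log n$. This is possible because each unit changes $X_\ell$ by less than one. Now $1\le X_\ell\le200\log n$, and $X_i/p\ge100\log n$ for $1\le i\le\ell$.

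**The search.** Fix in advance disjoint blocks of labels: two sets $V_*$ and $V_0$ of size $\lfloor n/4\rfloor$, and $L$ *chains*, each made of layers of sizes $n_1,\dots,n_\ell$. They fit in $V$ by (12).

At node $u$, try every choice of $L(H+1)$ distinct *anchors* in $V_*\cap N_u$. In each chain, layer $i$ gets $h_i$ anchors, and layer 1 gets one extra. For each choice:

- In each chain, let $U_i$ consist of the nodes of $N_u$ in layer $i$ that are adjacent to all anchors of that layer and, if $i\ge2$, to some node of $U_{i-1}$.
- Let the *seed* consist of the nodes of $V_0\cap N_u$ that have a neighbor in $U_\ell$ in every chain.
- Starting from the seed, repeatedly add any node of $N_u$ with at least $\gamma pt/4$ neighbors in the current set. Keep the result if it is cohesive.

This takes time $n^{O_\delta(1)}$.

Fix $u$, condition on a regular $M_u$, and fix $j\in M_u$. Write $C=C_j$ and $Z=Z_{uj}$. Choose as anchors the first $L(H+1)$ nodes of $V_*$ joined to $u$ in $E_j$. They exist except with probability $e^{-\Omega(sp)}$. This choice reveals nothing about their other memberships or their other edges. We show that it produces $Z$.

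**The seed is large.** Let $U_i'\subseteq U_i$ be the set obtained using only edges of $E_j$, including for adjacency to $u$. Let $U_0'$ consist of the extra anchor. We claim that $p|U_i'|\ge X_i$, which holds for $i=0$.

If it holds for $i-1$, a new node of $C$ has an $E_j$-neighbor in $U'_{i-1}$ with probability at least $1-e^{-X_{i-1}}\ge X_{i-1}/2$. So $|U_i'|$ is conditionally binomial with mean at least $2X_i/p$. The claim fails at this step with probability at most $2e^{-X_i/(5p)}\le2n^{-20}$.

Since $X_\ell\ge1$, each node of $V_0$ then enters the seed through edges of $E_j$ independently, with probability at least $qp2^{-L}$. The seed has at least $\gamma t$ nodes except with probability $n^{-10}$.

**The seed lies in $C$.** Call $z$ *tame* if $q|M_z|\le\nu$ and $|M_z\cap M_u|\le R$. Fix $w\in V_0$ and condition on tame memberships with $w\notin C$. A *witness* in a chain is a path $z_1,\dots,z_\ell,w$ of tame nodes, where $z_i$ is in layer $i$ and is adjacent to $u$ and to the anchors of that layer.

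Expose a prospective witness backwards from $w$. Let $z'$ be the tame successor of $z$. Clusters other than $C$ join $z$ to a given one of $u,z'$ with probability at most $p\nu$. They join it to both with probability at most $(p\nu)^2+Rqp^2=qp^2g$. Since $qg\le\nu$, we obtain the following upper bounds.

| Position of $z$ | Probability of this position and of edges to $u$ and $z'$ | Probability of each anchor edge, given tame $M_z$ |
|---|---|---|
| $z\notin C$ | $qp^2g$ | $p\nu$ |
| $z\in C$, when $z'\notin C$ | $2qp^2\nu$ | $2p$ |
| $z\in C$, when $z'\in C$ | $2qp^2$ | $2p$ |

Each anchor is used once, so the anchor edges are conditionally independent.

Fix which of $z_1,\dots,z_\ell$ lie in $C$, and split the other nodes of the path into maximal runs. There is at least one run, since $w\notin C$. Suppose a run occupies $m\ge0$ layers, not counting $w$, and let $h$ be the sum of $h_i$ over these layers. Apart from powers of $2$, $p$ and $q$, the run contributes $\nu^{1+h}g^m$. The additional factor $\nu$ comes from the node of $C$ before the run, or from the extra anchor if the run starts at $z_1$. Since $1+h\ge m\varphi$,
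$$\nu^{1+h}g^m=\nu^{1+h-(1-\zeta)m\varphi}\le\nu^\zeta.$$

We have $p\prod_in_iqp^{2+h_i}=4^\ell X_\ell$. Summing over the $2^\ell$ patterns, the expected number of witnesses in one chain is at most
$$2^\ell\cdot2^{\ell+H+1}\cdot4^\ell X_\ell\,\nu^\zeta\le n^{-\delta\zeta/2},$$
by (12) and for large $K$. Given $M_u$, $M_w$ and the choice of anchors, the chains are independent. All of them contain a witness with probability at most $n^{-L\delta\zeta/2}\le n^{-10}$. A union bound over $u,j,w$ shows that, with high probability, each of the chosen seeds lies in its cluster.

**The seed grows to $Z$.** By Lemma 5.8, a node outside $C$ has at most $(1-\theta)|Z|+\varepsilon pt<\gamma pt/4$ neighbors in $Z$. Here we used $1-\theta\le p\mu=o(p)$. So the growing set never leaves $Z$.

Given $Z$, the edges of $E_j$ inside it are independent with probability $p$. The probability that some cut of $Z$ has fewer than half its expected number of edges is at most $\sum_{x\ge1}2n^xe^{-xp|Z|/20}\le n^{-10}$. Otherwise, for every proper subset of $Z$ with at least $\gamma t$ nodes, some other node of $Z$ has at least $\gamma pt/2$ neighbors in it. The process therefore ends at $Z$.

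With high probability this holds for all $u$ and all $j\in M_u$. The search then returns the same list as Step 1, and the proof of Theorem 5.1 applies. □

## 6 CONCLUSIONS AND FUTURE WORK

With a suitable local rule, ego-splitting recovers random overlapping clusters exactly under the condition $np^2q\theta^2\ge K\log n$. For sparse clusters, no local rule followed by connected components can improve this condition beyond the constant.

Unlike connected components, our rule needs the model parameters and shared randomness. Its efficient version has a large exponent, and outside Theorem 5.3 we only know how to run it by exhaustive search. It would be interesting to decide whether the range $3/7<a\le4/7$ of Example 5.4 is computationally hard, to find the sharp threshold for constant $p$, and to remove the bound on $kq^3$.
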